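# Exact sample complexity exponents for the deterministic part of stochastic LPV models with symmetric white scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification algorithm of Mejari and Petreczky for stochastic LPV state-space models uses only polynomially many covariances once a correct selection of Hankel rows and columns is given. We determine how much data its first stage, or any replacement for it, needs. We consider single-input single-output models with $n$ states, a given well-conditioned selection, and bounds on the output variance and memory. The input is bounded, and the input and the scheduling channels are independent symmetric i.i.d. processes with finite fourth moments. At a fixed accuracy, the worst-case sample size is $\exp(2nh+o(n))$, where $h$ depends on the noise hypothesis. For one scheduling channel $\mu$ of unit variance, $h=E[\mu^2\log\mu^2]$ if the noise is only orthogonal to the input, and the algorithm of Mejari and Petreczky attains this exponent. If the noise is independent of the input, then $h=-2\log E|\mu|$, attained by correlating with signs. For white Gaussian output noise and unimodal $\mu$, $h$ is a Chernoff exponent. Each exponent vanishes only for $\mu=\pm1$.

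*Keywords:* LPV systems, correlation analysis, minimax lower bounds.

## 1. Introduction

A *Linear Parameter-Varying* (LPV) state-space model has exponentially many sub-Markov parameters at each lag, and much work on LPV identification aims at not having to estimate them all. Cox et al. (2018) estimate only those that occur in a *selection* of $n$ rows and $n$ columns of the Hankel matrix. Mejari and Petreczky (2019), cited below as [MP], split the output of a stochastic model by orthogonal projection into a deterministic and a stochastic part, and apply this method to each part. Their algorithm is consistent under white scheduling, and they describe it as avoiding the curse of dimensionality when a correct selection is known. Rouphael et al. (2024a,b) extend the approach to switched systems.

We ask whether the curse is also avoided in the amount of data. We treat the deterministic part of single-input single-output models, for independent symmetric i.i.d. signals, a given well-conditioned selection, and bounded output variance and memory. In this setting the worst-case sample size is exponential in $n$ unless the scheduling is binary, and we find the exponent.

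- Under the orthogonality conditions that [MP] place on the noise, no estimator has a better exponent than theirs.
- If the noise is independent of the input, the optimal exponent is in general smaller. A simple change to their algorithm attains it, while the original algorithm does not.
- For white Gaussian output noise we obtain a third lower bound, which is exact for unimodal scheduling laws.

The closest finite-sample results are upper bounds for particular estimators. Rácz et al. (2025) analyze the selection-based algorithm for quadratically stable switched systems, and their bound contains the inverse probability of the rarest selected word. Sattar et al. (2025) estimate all Markov-like parameters of a bilinear system up to a given lag, at a cost exponential in that lag. Tsiamis and Pappas (2021) prove exponential lower bounds for linear systems, but their examples are poorly excited. In our main examples the selected Hankel matrix is a permutation matrix, and only one scalar is unknown. To our knowledge, matching exponents for LPV models, and their dependence on the noise hypothesis, are new.

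Several ingredients are known. An average of long random products settles only after a sample size given by an entropy (Ben Arous et al., 2005; Chatterjee and Diaconis, 2018), and we use the truncation argument behind that fact. Correlating with signs is classical (Bussgang, 1952), as is Le Cam's two-point method (Tsybakov, 2009). The main new construction is a noise that meets all the whiteness conditions of [MP] and makes the entropy threshold binding for every estimator.

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 contain the hard examples and the estimators, and Section 6 evaluates the exponents. The proofs are in the appendix.

**Notation.** We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector and $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm, and for a function on words it is the $\ell^2$ norm. The symbol $\mathrm{poly}(n)$ denotes a quantity at most $Cn^C$. All implicit constants depend only on the laws of the input and the scheduling and on the numbers $\Gamma,\varepsilon$ below.

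## 2. Problem formulation

Let $\Sigma=\{1,\dots,d\}$ with $d\ge2$. Let $\Sigma^*$ be the set of words over $\Sigma$, and $\Sigma^+$ the set of nonempty words. Consider

$$
x(t+1)=\sum_{\sigma\in\Sigma}\big(A_\sigma x(t)+B_\sigma u(t)+K_\sigma v(t)\big)\mu_\sigma(t),\qquad y(t)=Cx(t)+Du(t)+v(t),\tag{1}
$$

where $x(t)\in\mathbb R^n$, the signals $u,v,y$ are scalar, and $\mu_1\equiv1$.

**Assumption 1.** The processes $u,\mu_2,\dots,\mu_d$ are mutually independent. Each is i.i.d. with a symmetric law, unit variance and finite fourth moment. Moreover, $|u(t)|\le\bar u$.

Unit variance is only a normalization. Let $\xi$ be an auxiliary i.i.d. process independent of $(u,\mu)$. Put $\zeta(t)=(u(t),\mu(t-1),\xi(t))$, and let $\mathcal G_t$ be the $\sigma$-algebra generated by $\zeta(s)$, $s\le t$. For $w=\sigma_1\cdots\sigma_k$, $k\ge0$, define

$$
m_w(t)=\mu_{\sigma_1}(t-k)\cdots\mu_{\sigma_k}(t-1),\qquad z_w(t)=u(t-k)\,m_w(t).
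$$

For fixed $t$, the variables $z_w(t)$ are orthonormal.

**Definition 1 (Stationary representation).** We call (1) stationary if $\sum_\sigma A_\sigma\otimes A_\sigma$ has spectral radius less than one, $x$ is the stationary solution, and the noise has the following properties. It is a fixed measurable function of $\zeta(t),\zeta(t-1),\dots$, it has zero mean and finite positive variance, and

$$
E[v(t)z_w(t)]=0\quad(w\in\Sigma^*),\qquad E[v(t)v(t-|w|)m_w(t)]=0\quad(w\in\Sigma^+).\tag{2}
$$

For such a causal noise, (2) expresses the requirement of [MP, Definition 5] that $(v,u)$ be white with respect to $\mu$ and have orthogonal components. The other relations required there of $(v,u)$ follow from Assumption 1.

The *sub-Markov function* is $M(\emptyset)=D$ and $M(\sigma w)=CA_wB_\sigma$, where $A_{\sigma_1\cdots\sigma_k}=A_{\sigma_k}\cdots A_{\sigma_1}$. By [MP, Lemmas 1 and 4], $y=y^d+y^s$, where $y^s$ is a function of $(v,\mu)$ and

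$$
y^d(t)=\sum_{w\in\Sigma^*}M(w)z_w(t),\qquad M(w)=E[y(t)z_w(t)].\tag{3}
$$

Hence $\|\hat M-M\|$ is the root-mean-square simulation error of a model with sub-Markov function $\hat M$.

A *selection* consists of words $\alpha_1,\dots,\alpha_n$ of length at most $n-1$ and nonempty words $\beta_1,\dots,\beta_n$ of length at most $n$. Put $H=[M(\beta_j\alpha_i)]_{i,j}$. If $H$ is invertible, then $M$ is realized by

$$
A_\sigma=H^{-1}[M(\beta_j\sigma\alpha_i)]_{i,j},\quad B_\sigma=H^{-1}[M(\sigma\alpha_i)]_i,\quad C=[M(\beta_j)]_j,\quad D=M(\emptyset),\tag{4}
$$

see [MP, Lemma 3]. Let $W$ be the set of words occurring in $H$ and in (4). It has $O(n^2)$ elements, each of length at most $2n$.

The data are $y(1),\dots,y(N)$ together with $(u(t),\mu(t))$ for $1-2n\le t\le N$. The extra initial samples only remove end effects. The first stage of [MP, Algorithm 4], called *correlation analysis*, applies (4) to the estimates

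$$
\Psi^N(w)=\frac1N\sum_{t=1}^Ny(t)z_w(t),\qquad w\in W.\tag{5}
$$

Finite-sample statements need quantitative forms of the rank and ergodicity assumptions of [MP]. Put $\nu_j=\|y(t)-E[y(t)\mid\zeta(t-j),\dots,\zeta(t)]\|_2$.

**Definition 2 (Model classes).** Fix $\Gamma\ge8$ and a selection. The class $\mathcal C_1$ consists of the $n$-state stationary representations with

$$
\|H^{-1}\|\le\Gamma,\tag{6}
$$

$$
\|y(t)\|_2\le\Gamma,\qquad \sum_{j\ge0}\nu_j\le\Gamma n.\tag{7}
$$

In the subclass $\mathcal C_2\subset\mathcal C_1$, the noise is a function of $(\mu,\xi)$ alone, so it is independent of the input. In the subclass $\mathcal C_3\subset\mathcal C_2$, all $K_\sigma$ vanish and $v$ is i.i.d. standard Gaussian, independent of $(u,\mu)$.

**Problem 1 (Sample complexity).** Fix $0<\varepsilon<1/4$. An estimator *succeeds* on a system if $\|\hat M-M\|\le\varepsilon$ with probability at least $3/4$. It may use $n$, $\Gamma$, $\varepsilon$, the selection, and the laws of $u$ and $\mu$. Find the least sample size $N_i(n)$ such that, for every selection, some estimator succeeds on all of $\mathcal C_i$.

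## 3. The three exponents

Let $\Lambda_\sigma(s)=\log E|\mu_\sigma(t)|^{2s}$ for $s>0$. With maxima taken over $\sigma=2,\dots,d$, define

$$
h_1=\max_\sigma E[\mu_\sigma^2\log\mu_\sigma^2],\qquad
h_2=\max_\sigma\big(-2\log E|\mu_\sigma|\big),\qquad
h_3=\max_\sigma\sup_{0<s\le1}\big(-\Lambda_\sigma(s)\big).
$$

**Theorem 1 (Minimax sample size).** Under Assumption 1, the following hold as $n\to\infty$.

(a) For noise orthogonal to the input,
$$\exp\big(2nh_1-O(\sqrt n)\big)\le N_1(n)\le\exp\big(2nh_1+O(\sqrt{n\log n})\big).$$
Correlation analysis attains the upper bound.

(b) For noise independent of the input,
$$e^{2nh_2}\le N_2(n)\le\mathrm{poly}(n)\,e^{2nh_2}.$$
Algorithm 1 below attains the upper bound.

(c) For white Gaussian output noise, $N_3(n)\ge\frac14e^{2nh_3}$. If the laws of $\mu_2,\dots,\mu_d$ are unimodal, then $N_3(n)=\exp(2nh_3+o(n))$.

**Corollary 1.** Under Assumption 1, if every $\mu_\sigma$ takes only the values $\pm1$, then $N_1,N_2,N_3$ are at most polynomial in $n$. Otherwise all three grow exponentially.

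The exponent of correlation analysis does not improve under the stronger noise hypotheses.

**Theorem 2 (Cost of correlation analysis).** Let Assumption 1 hold and let $0<\theta<h_1$. For each $n$ there are a selection and a system in $\mathcal C_3$ with the following property. If $N\le e^{2n(h_1-\theta)}$, then the probability that correlation analysis returns a model with $\|\hat M-M\|\le\varepsilon$ tends to zero as $n\to\infty$.

**Remark 1 (Meaning of the exponents).** Take $d=2$. Let $P$ be the law of $\mu_2$, and let $\tilde P(dz)=z^2P(dz)$ be the *tilted law*. Then $h_1$ is the relative entropy of $\tilde P$ with respect to $P$, $h_2$ is twice their Bhattacharyya distance, and $h_3$ is their Chernoff information. The convex function $\Lambda_2$ has slope $h_1$ at $s=1$ and mean slope $h_2$ on $[1/2,1]$. So $h_2<h_1$ unless $|\mu_2|$ has a single nonzero value. In that case all three exponents equal $-\log\mathbb P(\mu_2\ne0)$, and the cost is just the waiting time for a rare word.

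Binary scheduling escapes only because (6) is stronger than invertibility of $H$, which is what [MP] assume.

**Proposition 1.** Under Assumption 1, for each $n$ there are two $n$-state systems, with $K_\sigma=0$ and standard white Gaussian noise, that have the following properties.

1. Both satisfy (7), and $H$ is invertible for a common selection.
2. For both, the full Hankel matrix $[M(\beta\alpha)]$, $|\alpha|\le n-1$, $1\le|\beta|\le n$, has $n$ nonzero singular values, all equal to one.
3. An estimator that succeeds on both needs $N\ge\frac14(\pi^2/8)^n$.

## 4. Lower bounds

Let $\ell(t)=\sum_\sigma\lambda_\sigma\mu_\sigma(t)$ with $\sum_\sigma\lambda_\sigma^2=1$, so that $E\ell^2=1$. Put $f_k(t)=\ell(t-k)\cdots\ell(t-1)$ and $f=f_{2n}$. For $a\in\{0,\frac12\}$, let $\mathcal S_a$ be the delay line with feedback

$$
x_1(t+1)=\ell(t)\big(u(t)+ax_n(t)\big),\qquad x_{j+1}(t+1)=\ell(t)x_j(t)\quad(j<n),\qquad y=x_n+v.
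$$

Here $\sum_\sigma A_\sigma\otimes A_\sigma$ has spectral radius $a^{2/n}<1$, and

$$
y_a^d(t)=\sum_{m\ge1}a^{m-1}f_{mn}(t)u(t-mn).
$$

The two deterministic outputs differ by

$$
\Delta(t)=\tfrac12f(t)X(t-2n),\qquad X(t)=\sum_{m\ge0}2^{-m}f_{mn}(t)u(t-mn).\tag{8}
$$

The factors $f(t)$ and $X(t-2n)$ are independent, and $EX^2=4/3$.

If $\ell=\mu_\sigma$, the *chain selection* $\alpha_i=\sigma^{i-1}$, $\beta_j=\sigma^j$ gives $H_{ij}=1$ for $i+j=n+1$ and $H_{ij}=0$ otherwise. Thus $H$ is the same permutation matrix for both values of $a$.

The two sub-Markov functions are at distance at least $1/2>2\varepsilon$. Therefore an estimator can succeed on both systems only if the total variation distance between the two laws of the data satisfies

$$
\mathrm{TV}\ge\tfrac12.\tag{9}
$$

It remains to choose the noise. Let $\xi(t)=(e(t),\omega(t))$, where $e(t)$ is standard Gaussian and $\omega(t)$ is an independent uniform sign. In each of the next three lemmas, both systems are stationary and satisfy (7).

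**Lemma 1 (Gaussian noise).** If $v=e$ in both systems, then $\mathrm{TV}^2\le N(E|\ell|^{2s})^{2n}$ for all $0<s\le1$.

A noise that is independent of the input can still be large exactly when the data would be informative.

**Lemma 2 (Independent noise).** Let $v=ge$ in both systems, where $g(t)^2=\frac12\big(1+|f(t)|/E|f|\big)$. Then $\mathrm{TV}^2\le\frac N6(E|\ell|)^{4n}$.

A noise that is only orthogonal to the input can cancel $\Delta$ outside the rare event that carries most of its energy.

**Lemma 3 (Orthogonal noise).** Let $\ell=\mu_\sigma$ with $\sigma\ge2$. Let $h$ and $\varsigma^2$ be the mean and variance of $\log\ell^2$ under the tilted law. Give $\mathcal S_0$ the noise $e$. There is a noise for $\mathcal S_{1/2}$, satisfying Definition 1, for which $\mathrm{TV}\le N\exp(-2nh+4\varsigma\sqrt n)$.

## 5. Identification algorithms

The realization step (4) loses only polynomial factors. Perturbation bounds of this type are standard, see Rácz et al. (2025) for switched systems. We need one that uses only (6) and (7).

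**Lemma 4 (Robustness).** There is $\kappa=\mathrm{poly}(n)$ with the following property. Let $M$ be the sub-Markov function of a system in $\mathcal C_1$, and suppose that $|\tilde M(w)-M(w)|\le\delta\le1/\kappa$ for all $w\in W$. Then (4) is well defined for $\tilde M$, and the resulting model satisfies $\|\hat M-M\|\le\kappa\delta$.

So it suffices to estimate $M$ on $W$. When the noise is independent of the input, the factor $m_w$ in (5) can be replaced by one of smaller amplitude.

> **Algorithm 1: Sign correlation analysis**
>
> **Input:** the data, a selection, and the numbers $E|\mu_\sigma|$.
>
> 1. Put $\phi_\sigma(t)=\operatorname{sign}(\mu_\sigma(t))/E|\mu_\sigma|$. For $w=\sigma_1\cdots\sigma_k$, put $\phi^w(t)=\phi_{\sigma_1}(t-k)\cdots\phi_{\sigma_k}(t-1)$.
> 2. For $w\in W$, compute $\tilde M(w)=\frac1N\sum_{t=1}^Ny(t)\,u(t-|w|)\,\phi^w(t)$.
> 3. Apply (4) to $\tilde M$.
>
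> **Output:** the matrices $(\{\hat A_\sigma,\hat B_\sigma\}_{\sigma\in\Sigma},\hat C,\hat D)$.

**Lemma 5 (Correlation errors).** Let $|w|\le2n$. On $\mathcal C_1$, for every $T>0$,

$$
E|\Psi^N(w)-M(w)|\le\Gamma\bar u\Big(T\sqrt{7n/N}+2\,\|m_w1_{\{|m_w|>T\}}\|_2\Big).\tag{10}
$$

On $\mathcal C_2$, the estimate of Algorithm 1 is unbiased, and

$$
E|\tilde M(w)-M(w)|^2\le7n\Gamma^2\bar u^2e^{|w|h_2}/N.\tag{11}
$$

**Lemma 6 (Least squares).** Suppose that the laws of $\mu_2,\dots,\mu_d$ are unimodal. For some $N=\exp(2nh_3+o(n))$ and every selection, least squares over a suitable finite set of $n$-state models succeeds on all of $\mathcal C_3$.

Algorithm 1 has the same computational cost as correlation analysis. We do not claim that the estimator of Lemma 6 is computationally efficient.

## 6. Numerical example

Table 1 lists $e^{2h_i}$, the asymptotic factor by which the sample size grows with each additional state. For the uniform law $E|\mu|^{2s}=3^s/(2s+1)$, so the three factors are $9e^{-4/3}$, $16/9$ and $12/(e\log3)^2$.

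**Table 1.** Growth of the minimax sample size per state.

| Scheduling law | Orthogonal noise | Independent noise | White Gaussian noise |
|---|---|---|---|
| Binary | 1 | 1 | 1 |
| Uniform | 2.37 | 1.78 | 1.35 |
| Gaussian | 4.30 | 2.47 | 1.58 |

The example in [MP] uses uniform scheduling. By Theorems 1(a) and 2, the worst-case cost of correlation analysis is given by the first column under all three noise hypotheses.

## 7. Conclusion

For the classes considered here, a known and well-conditioned selection removes the exponential cost in data only under binary scheduling. The first stage of the algorithm of [MP] has the optimal exponent under their orthogonality conditions, and sign correlation has the optimal exponent under independence. Our upper bounds concern the deterministic part only, and we impose no rank condition on the stochastic part. For Gaussian noise and non-unimodal scheduling, our results only place the exponent between $h_3$ and $h_2$.

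## Appendix A. Proofs

### A.1 Proof of Lemmas 1 and 2

We first check (7) in a form that also covers Lemma 3. Every output used in Section 4 can be written as

$$
y(t)=f_n(t)u(t-n)+g(t)e(t)+\tfrac12\rho(t)X(t-2n),\tag{12}
$$

where $g(t)$ and $\rho(t)$ are functions of $\zeta(t-2n+1),\dots,\zeta(t)$, with $\|ge\|_2=1$ and $\|\rho\|_2\le5/3$. In Lemmas 1 and 2, $\rho=0$ or $\rho=f$, and in Lemma 1, $g=1$. It follows that $\|y\|_2\le3$.

A summand that is a function of $\zeta(t-k),\dots,\zeta(t)$ contributes at most $k$ times its norm to $\sum_j\nu_j$. Expanding $X$ therefore gives

$$
\sum_j\nu_j\le n+2n+\tfrac12\cdot\tfrac53\sum_{m\ge0}2^{-m}(m+2)n=8n.
$$

The noise $ge$ satisfies (2), because $e(t)$ has zero mean and is independent of all other factors there.

Now condition on the entire processes $u$ and $\mu$, whose law is the same for both systems. The two output vectors are then Gaussian with common covariance $\operatorname{diag}(g(t)^2)$, and their means differ by $(\Delta(t))_{t\le N}$. Pinsker's and Jensen's inequalities give

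$$
\mathrm{TV}^2\le E\min\Big\{1,\ \frac14\sum_{t=1}^N\frac{\Delta(t)^2}{g(t)^2}\Big\}.\tag{13}
$$

For $g=1$, use $\min\{1,\sum b_t\}\le\sum b_t^s$, valid for $b_t\ge0$ and $0<s\le1$. By (8), the right side of (13) is at most $N\,E|f|^{2s}\,E|X/2|^{2s}\le N(E|\ell|^{2s})^{2n}$. This proves Lemma 1.

For the $g$ of Lemma 2, we have $f^2/g^2\le2|f|\,E|f|$. The right side of (13) is then at most $\frac N4\cdot\frac13\cdot2(E|f|)^2=\frac N6(E|\ell|)^{4n}$. ∎

### A.2 Proof of Lemma 3

Write $\tilde E$ for expectation when the variables $\ell(t)$ are i.i.d. with the tilted law and $\omega$ is unchanged. The fourth moment condition gives $\varsigma<\infty$. Define

$$
\mathcal E(t)=\{f_n(t)^2\ge e^{nh-2\varsigma\sqrt n}\},\qquad p=\tilde E\,1_{\mathcal E(t)}.
$$

Chebyshev's inequality gives $p\ge3/4$. Markov's inequality under the original law gives $\mathbb P(\mathcal E(t))\le e^{-nh+2\varsigma\sqrt n}$. Put

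$$
G_\pm(t)=\frac{1_{\mathcal E(t)}}p\Big(1\pm\sqrt{1-p}\;\omega(t)\Big),\qquad F(t)=G_+(t)\,G_-(t-n).
$$

Then

$$
\tilde EG_\pm(t)=1,\qquad \tilde E[G_+(t)G_-(t)]=1,\qquad \tilde EG_\pm(t)^2=\frac{2-p}p\le\frac53.
$$

The pairs $(G_+,G_-)$ at times $t,t-n,t-2n,\dots$ are independent. Hence

$$
\tilde E[F(t)-1]=0,\qquad \tilde E\big[(F(t)-1)(F(t-in)-1)\big]=0\quad(i\ge1).\tag{14}
$$

For $i\ge2$ the second identity holds by independence. For $i=1$ it follows from $\tilde E[F(t)F(t-n)]=\tilde EG_+\cdot\tilde E[G_-G_+]\cdot\tilde EG_-=1$. The random sign $\omega$ was introduced to obtain this equality.

Give $\mathcal S_{1/2}$ the noise $v=e+r$, where

$$
r(t)=(F(t)-1)\Delta(t)=(F(t)-1)\sum_{m\ge2}2^{1-m}f_{mn}(t)u(t-mn).
$$

This noise is causal, has zero mean, and has finite variance at least one. We verify (2). All terms containing $e$ vanish. Since $F$ is bounded, the remaining series converge in $L^2$, so we may work term by term.

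*Orthogonality to the input.* Averaging over $u$ shows that $E[r(t)z_w(t)]=0$ unless $|w|=mn$ with $m\ge2$. In that case it is a multiple of $E[(F(t)-1)f_{mn}(t)m_w(t)]$. The factor $F$ depends on $\ell$ only through $|\ell|$. If some letter of $w$ differs from $\sigma$, then reversing the sign of $\ell$ at the corresponding time preserves the law and reverses the sign of the integrand, so the expectation is zero. If $w=\sigma^{mn}$, the expectation is $\tilde E[F(t)-1]=0$.

*Whiteness.* Let $|w|=j\ge1$. Averaging over $u$ shows that $E[r(t)r(t-j)m_w(t)]=0$ unless $j=in$ for some $i\ge1$. In that case it is a sum over $m\ge2$ of multiples of

$$
E\big[(F(t)-1)(F(t-j)-1)\,f_{mn}(t-j)^2\,f_j(t)\,m_w(t)\big].
$$

The same sign reversal disposes of $w\ne\sigma^j$. For $w=\sigma^j$, the last three factors multiply to $f_{mn+j}(t)^2$. As $m\ge2$, this weight tilts every value of $\ell$ on which $F(t)$ and $F(t-j)$ depend. The expectation is therefore zero by (14).

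The output of $\mathcal S_{1/2}$ is now

$$
y(t)=y_0^d(t)+e(t)+F(t)\Delta(t).
$$

This has the form (12) with $g=1$ and $\rho=Ff$, and $\|\rho\|_2^2=\tilde EG_+^2\,\tilde EG_-^2\le(5/3)^2$. So (7) holds.

Finally, this output equals that of $\mathcal S_0$ at time $t$ unless both $\mathcal E(t)$ and $\mathcal E(t-n)$ occur. These two events are independent. A union bound over $t=1,\dots,N$ gives the claim. ∎

### A.3 Proof of Lemma 4

Put $L_k=(\sum_{|w|=k}M(w)^2)^{1/2}$. If $|w|>j$, then $z_w(t)$ is orthogonal to every square-integrable function of $\zeta(t-j),\dots,\zeta(t)$. By (3), (7) and Bessel's inequality,

$$
\|M\|\le\Gamma,\qquad \sum_{k>j}L_k^2\le\nu_j^2,\qquad \sum_{k\ge0}L_k\le2\Gamma n.\tag{15}
$$

For any $n$-state realization of $M$, we have $[M(\beta_jw\alpha_i)]_{i,j}=OA_wR$ with square matrices $O,R$ that do not depend on $w$. In particular $H=OR$. The realization (4) is the one with $R=I$, and we use it from now on. Thus $(HA_w)_{ij}=M(\beta_jw\alpha_i)$. With $\|\cdot\|_F$ the Frobenius norm,

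$$
S_k:=\Big(\sum_{|w|=k}\|A_w\|_F^2\Big)^{1/2}\le\Gamma\sum_{i,j}L_{k+|\alpha_i|+|\beta_j|},\qquad S:=\sum_{k\ge0}S_k\le2\Gamma^2n^3.
$$

By (6) and (15), all matrices in (4) have norm at most $\mathrm{poly}(n)$. If $\delta\le1/(2n\Gamma)$, the perturbed matrix $H$ has an inverse of norm at most $2\Gamma$. Each estimated matrix is then within $\delta'=\mathrm{poly}(n)\delta$ of the true one.

Run both models without noise from $x(0)=\hat x(0)=0$, and write $A(t)=\sum_\sigma A_\sigma\mu_\sigma(t)$. Then

$$
(\hat x-x)(t+1)=A(t)(\hat x-x)(t)+b(t),
$$

where $b(t)=\sum_\sigma\big((\hat A_\sigma-A_\sigma)\hat x(t)+(\hat B_\sigma-B_\sigma)u(t)\big)\mu_\sigma(t)$. The vector $b(t)$ is independent of $\mu(t+1),\mu(t+2),\dots$, so

$$
\|A(t+k)\cdots A(t+1)b(t)\|_2\le S_k\|b(t)\|_2.
$$

Summing these contributions gives

$$
\|\hat x(t)-x(t)\|_2\le S\sqrt d\,\delta'\Big(1+\max_{0\le s<t}\|\hat x(s)\|_2\Big).
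$$

The same argument gives $\|x(t)\|_2\le\bar x:=S\sqrt d\max_\sigma|B_\sigma|$. If $S\sqrt d\,\delta'\le1/2$, induction yields $\|\hat x(t)\|_2\le2\bar x+1$ for all $t$. Hence the states, and then the outputs, differ by at most $\mathrm{poly}(n)\delta$ in $L^2$, uniformly in $t$.

The mean-square output difference at time $t$ is $\sum_{|w|\le t}(\hat M(w)-M(w))^2$. Letting $t\to\infty$ completes the proof. ∎

### A.4 Proof of Lemma 5

Let $\psi(t)$ be a fixed function of $\zeta(t-2n),\dots,\zeta(t)$ with $|\psi|\le b$, and put $Z_t=y(t)\psi(t)$. For every $j$ we have $|\operatorname{Cov}(Z_0,Z_j)|\le\Gamma^2b^2$. For $j>2n$, the variable $E[y(j)\mid\zeta(1),\dots,\zeta(j)]\,\psi(j)$ is independent of $Z_0$, so $|\operatorname{Cov}(Z_0,Z_j)|\le\Gamma b^2\nu_{j-1}$. By (7),

$$
\operatorname{Var}\Big(\frac1N\sum_{t=1}^NZ_t\Big)\le\frac{(4n+1+2n)\Gamma^2b^2}N\le\frac{7n\Gamma^2b^2}N.\tag{16}
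$$

To prove (10), split $z_w$ according to whether $|m_w|\le T$. Apply (16) with $b=\bar uT$ to the bounded part. For the other part, the expected absolute deviation of the average from its mean is at most

$$
2E\big|y\,z_w1_{\{|m_w|>T\}}\big|\le2\Gamma\bar u\,\|m_w1_{\{|m_w|>T\}}\|_2.
$$

To prove (11), put $\psi(t)=u(t-|w|)\phi^w(t)$. By symmetry and independence, $E[\phi_\sigma(t)\mu_\tau(t)]$ is one for $\sigma=\tau$ and zero otherwise. Hence $E[y^d(t)\psi(t)]=M(w)$ by (3). On $\mathcal C_2$, the input is independent of $(y^s,\mu)$, so $E[y^s(t)\psi(t)]=0$. The estimate is thus unbiased, and (16) applies with $b=\bar ue^{|w|h_2/2}$. ∎

### A.5 Proof of Lemma 6

We use two classical facts.

- If $Z$ has a symmetric unimodal law, then $\mathbb P(|bZ+c|\ge r)\ge\mathbb P(|bZ|\ge r)$ for all real $b,c,r$ (Anderson, 1955).
- For i.i.d. real variables $Z_i$, $\mathbb P(Z_1+\dots+Z_k\ge0)^{1/k}\to\inf_{s\ge0}Ee^{sZ_1}$ (Chernoff, 1952).

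*The estimator.* Partition $[-\Gamma,\Gamma]^W$ into cubes of side at most $1/(\kappa\sqrt N)$. For each cube that contains the restriction to $W$ of a sub-Markov function from $\mathcal C_3$, choose one such function. The chosen set $\mathcal N$ satisfies $\log|\mathcal N|\le\mathrm{poly}(n)\log N$ for $N\ge2$. Since (4) reproduces every member of the class exactly, Lemma 4 shows that the true $M$ is within $N^{-1/2}$ of some $M^\circ\in\mathcal N$.

For $M'\in\mathcal N$, define $Y'\in\mathbb R^N$ from the data by $Y'(t)=\sum_{|w|<t+2n}M'(w)z_w(t)$. Let $\hat M$ minimize $\sum_t(y(t)-Y'(t))^2$ over $\mathcal N$. Write $\hat Y$ and $Y^\circ$ for the vectors belonging to $\hat M$ and $M^\circ$, and put $Y=(y^d(t))_{t=1}^N$.

*The minimizer fits well.* By (15) and (7),

$$
E|Y^\circ-Y|^2\le1+\sum_j\nu_j^2\le1+\Gamma^2n.
$$

Let $V=\max_{M'\in\mathcal N}|\langle v,Y'-Y\rangle|/|Y'-Y|$, with $0/0=0$. Given $(u,\mu)$, this is a maximum of at most $|\mathcal N|$ absolute values of standard Gaussians. The minimizing property gives

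$$
|\hat Y-Y|^2-2V|\hat Y-Y|\le|Y^\circ-Y|^2+2V|Y^\circ-Y|,
$$

and hence $|\hat Y-Y|\le|Y^\circ-Y|+2V$. So, with probability at least $7/8$,

$$
|\hat Y-Y|^2\le\mathrm{poly}(n)\log N.\tag{17}
$$

*Distant models fit badly.* Fix $M'\in\mathcal N$ with $\|M'-M\|>\varepsilon$. By Lemma 4 there is $w\in W$ with $|M'(w)-M(w)|\ge\eta:=\varepsilon/\kappa$. Let $k=|w|$. The coefficient of $u(t-k)$ in $Y'(t)-Y(t)$ is

$$
\Pi(t)=\sum_{|w'|=k}\big(M'(w')-M(w')\big)m_{w'}(t).
$$

Consider a position at which $w$ has a letter $\sigma\ne1$. The polynomial $\Pi$ is affine in the value of $\mu_\sigma$ at that time. By Anderson's inequality, deleting the monomials that do not contain this value cannot increase $\mathbb P(|\Pi|\ge\eta/2)$.

Doing this at all such positions leaves $m_w\Pi_0$. Here $\Pi_0$ is independent of $m_w$, has mean $M'(w)-M(w)$, and satisfies $\|\Pi_0\|_2\le2\Gamma$. The Paley–Zygmund inequality gives

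$$
\mathbb P(|\Pi|\ge\eta/2)\ge\frac{\eta^2}{16\Gamma^2}\,\mathbb P(|m_w|\ge1).
$$

Apply Chernoff's theorem to $\log\mu_\sigma^2$, after conditioning on all factors being nonzero. Since $\Lambda_\sigma(s)\ge0$ for $s\ge1$, this gives

$$
\lim_{j\to\infty}\frac1j\log\mathbb P\big(|\mu_\sigma(1)\cdots\mu_\sigma(j)|\ge1\big)=\inf_{s>0}\Lambda_\sigma(s)\ge-h_3.
$$

These probabilities are positive for every $j$, because $E\mu_\sigma^2=1$. So for each $\theta>0$ they are at least $c_\theta e^{-j(h_3+\theta)}$ for all $j\ge0$, with $c_\theta>0$. Grouping the factors of $m_w$ by letter, we get $\mathbb P(|m_w|\ge1)\ge e^{-2nh_3-o(n)}$, uniformly in $|w|\le2n$.

The variable $\Pi(t)$ is independent of $\mathcal G_{t-2n-1}$. The input $u(t-k)$ is symmetric, and it is jointly independent of $\mathcal G_{t-2n-1}$, $\Pi(t)$ and the remaining terms of $Y'(t)-Y(t)$. Consequently

$$
\mathbb P\big(|Y'(t)-Y(t)|\ge\eta/2\mid\mathcal G_{t-2n-1}\big)\ge\tfrac12\mathbb P(|u|\ge1)\,\mathbb P(|\Pi|\ge\eta/2)\ge q,
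$$

where $q=e^{-2nh_3-o(n)}$ does not depend on $M$, $M'$ or the selection.

Consider the $J=\lfloor N/(2n+1)\rfloor$ times that are multiples of $2n+1$. The event above is $\mathcal G_t$-measurable, so the number of these times at which it occurs stochastically dominates a binomial variable with parameters $J$ and $q$. Hence

$$
\mathbb P\big(|Y'-Y|^2<\eta^2Jq/8\big)\le e^{-Jq/8}.
$$

Take $N=\lceil n^{c}/q\rceil$ with a sufficiently large constant $c$, so that $\log N=O(n)$. For large $n$ we have $|\mathcal N|e^{-Jq/8}\le1/8$, and $\eta^2Jq/8$ exceeds the right side of (17). Therefore $\|\hat M-M\|\le\varepsilon$ with probability at least $3/4$. ∎

### A.6 Proof of Theorem 1 and Corollary 1

*Lower bounds.* Take $\ell=\mu_\sigma$, where $\sigma$ attains the maximum defining $h_i$, and use the chain selection. Then (6) holds. The systems of Lemmas 3, 2 and 1 belong to $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$, respectively. Combining each lemma with (9), and optimizing over $s$ in Lemma 1, gives the three lower bounds.

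*Upper bounds.* Part (c) is Lemma 6. For (a) and (b), Lemma 4, Markov's inequality and a union bound show that it suffices to make the expected error at each $w\in W$ at most $\varepsilon/(4\kappa|W|)$. Part (b) now follows from (11).

For (a), each $\Lambda_\sigma$ is smooth on $(0,2)$, with $\Lambda_\sigma(1)=0$ and $\Lambda_\sigma'(1)\le h_1$. So there is $c_0>0$ such that $\Lambda_\sigma(1+s)\le sh_1+c_0s^2$ for all $\sigma\in\Sigma$ and $0\le s\le1/2$. Put $T^2=\exp(2nh_1+4c_0ns)$. For $|w|\le2n$,

$$
\|m_w1_{\{|m_w|>T\}}\|_2^2\le T^{-2s}E|m_w|^{2+2s}\le e^{-2c_0ns^2}.
$$

Choose $s=c_1\sqrt{(\log n)/n}$ with $c_1$ large. Then the right side of (10) is small enough for all $N\ge\mathrm{poly}(n)T^2$. This proves (a).

*The corollary.* If all $|\mu_\sigma|=1$, take $T=1$ in (10). This gives $N_3\le N_2\le N_1\le\mathrm{poly}(n)$. Otherwise $E|\mu_\sigma|<1$ for some $\sigma$. Taking $s=1/2$ in the definition of $h_3$ gives $h_3\ge h_2/2>0$, and the lower bound on $N_3$ applies to all three classes. ∎

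### A.7 Proof of Theorem 2

Take $\mathcal S_{1/2}$ with noise $e$, the chain selection, and $\ell=\mu_\sigma$, where $\sigma$ attains $h_1$. Put $T^2=e^{2n(h_1-\theta/2)}$. The probability that $|f(t)|>T$ for some $1\le t\le N$ is at most $N/T^2\le e^{-n\theta}$.

Outside this event, $\Psi^N(\sigma^{2n})$ equals the average of $y(t)u(t-2n)f(t)1_{\{|f(t)|\le T\}}$. The expected absolute value of this average is at most

$$
\Gamma\bar u\,\|f1_{\{|f|\le T\}}\|_2=\Gamma\bar u\,\big(\tilde E\,1_{\{|f|\le T\}}\big)^{1/2}.
$$

This tends to zero by the weak law of large numbers under the tilted law. Hence $\Psi^N(\sigma^{2n})\to0$ in probability, whereas $M(\sigma^{2n})=1/2$.

If the empirical matrix $\hat H$ is singular, no model is returned. Otherwise let $\mathbf e_j$ denote the standard basis vectors. The Hankel structure in (4) gives $\hat B_\sigma=\mathbf e_1$ and $\hat C=\mathbf e_1^T\hat H$. For $j<n$ it also gives $\hat A_\sigma\mathbf e_j=\mathbf e_{j+1}$ and $\mathbf e_j^T\hat H\hat A_\sigma=\mathbf e_{j+1}^T\hat H$. Therefore

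$$
\hat M(\sigma^{2n})=\hat C\hat A_\sigma^{2n-1}\hat B_\sigma=\mathbf e_n^T\hat H\hat A_\sigma\mathbf e_n=\Psi^N(\sigma^{2n}).
$$

So the error of the returned model is at least $1/2-|\Psi^N(\sigma^{2n})|$, which exceeds $\varepsilon$ with probability tending to one. ∎

### A.8 Proof of Proposition 1

Take $\ell=\cos\vartheta+\mu_2\sin\vartheta$. The average of $E|\ell|$ over $\vartheta\in[0,2\pi]$ is

$$
\frac2\pi E\sqrt{1+\mu_2^2}\le\frac{2\sqrt2}\pi.
$$

Fix $\vartheta$ with $E|\ell|\le2\sqrt2/\pi$. Then $\sin\vartheta\ne0$, since otherwise $E|\ell|=1$.

Use $\mathcal S_0$ and $\mathcal S_{1/2}$ with noise $e$. They satisfy (7) by Section A.1. For the chain selection with $\sigma=2$, the matrix $H$ is $\sin^n\vartheta$ times a permutation matrix, so it is invertible.

Let $\lambda_w$ be the product of the coefficients $\lambda_\sigma$ along the word $w$. In the stated range, $M(\beta\alpha)=\lambda_\beta\lambda_\alpha$ if $|\alpha|+|\beta|=n$, and $M(\beta\alpha)=0$ otherwise. For each $k$, the vector $(\lambda_w)_{|w|=k}$ has norm one. The full Hankel matrix thus consists of $n$ rank-one blocks of norm one, on disjoint rows and columns.

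Finally, Lemma 1 with $s=1/2$ and (9) give $N\ge\frac14(E|\ell|)^{-2n}\ge\frac14(\pi^2/8)^n$. ∎
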